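# Sharp Optimality Gaps for Decentralized Sporadic Federated Learning: The Price of Time-Varying Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized sporadic federated learning (`DSpodFL`), clients compute gradients and exchange models at random iterations, with probabilities that differ among clients and change over time. The main theorem of Zehtabi et al. (2025) leaves an optimality gap that persists as the learning rate tends to zero. Its proof also needs every SGD probability to exceed $1-1/(2\kappa^2)$, where $\kappa$ is the condition number. We characterize this gap for every range $[d_{\min},d_{\max}]\subset(0,1]$ of SGD probabilities, including probabilities that depend on the training history. Let $\Delta=(d_{\max}-d_{\min})/(d_{\max}+d_{\min})$, let $\mu$ be the strong convexity constant, and let $\delta$ bound the local gradients at the optimum. In squared distance, the worst-case gap is exactly $\Delta^2\delta^2/\mu^2$. In the loss of the last iterate, it is at most $4\kappa^{\Delta}\Delta^2\delta^2/\mu$, and we prove that **the exponent $\Delta$ cannot be lowered**. No power of $\kappa$ appears when the probabilities are constant in time, so time variation is provably more harmful than heterogeneity alone. For non-convex losses, we determine the exact worst-case stationarity gap and the exact threshold at which it becomes unbounded.

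## 1 Introduction

Decentralized federated learning (DFL) trains a shared model through local stochastic gradient descent (SGD) steps and exchanges between neighboring clients. Resource limits often prevent clients from doing either at every iteration. The `DSpodFL` framework of Zehtabi et al. (2025) models this by attaching a random indicator to each SGD step and each link.

For $\beta$-smooth, $\mu$-strongly convex losses, their Theorem 4.11 states that the last iterate converges geometrically to a neighborhood of the optimum. Part of the error does not shrink with the learning rate. We call this part the *persistent gap*. Their bound on it, in squared distance, is at least $2(1-d_{\min})\delta^2/\mu^2$.

**Motivation and key challenges.** The proof of that theorem requires $d_{\min}>1-1/(2\kappa^2)$, where $\kappa=\beta/\mu$ (see Sec. 4.4). For $\kappa=10$, every client must therefore compute with probability above $0.995$. In addition, converting a distance bound into a loss bound through smoothness costs a full factor $\kappa$.

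With constant probabilities, the algorithm descends one reweighted objective, and both difficulties are easy to avoid. With time-varying probabilities, the objective changes at every step, and progress on one weighting can increase the loss under another. This leads to our question:

> *How large can the persistent gap of the last iterate be when the SGD probabilities move arbitrarily within a given range?*

**Contributions.** We answer it for the unmodified algorithm, in terms of the relative spread $\Delta$.

- *Convergence for every range of probabilities.* We prove a non-asymptotic bound for all $d_{\min}>0$ and for history-dependent probabilities. Its persistent gap in squared distance is $\Delta^2\delta^2/\mu^2$, which is attained (Thms. 4.11(a) and 5.1(a)).
- *The sharp exponent for the loss.* Our main result is that the worst-case persistent gap in loss is $\kappa^{\Delta+o(1)}\delta^2/\mu$ for each fixed range with $\Delta>0$ (Thms. 4.11(b) and 5.1(b)). For example, probabilities in $[1/2,1]$ cost a factor $\kappa^{1/3+o(1)}$.
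- *The exact non-convex gap.* If $\|\nabla F_i\|\le\delta+\zeta\|\nabla F\|$, the worst-case persistent gradient norm is $\Delta\delta/(1-\Delta\zeta)$ when $\Delta\zeta<1$, and is unbounded otherwise (Thms. 4.12 and 5.3).

## 2 Related Works

Table 1 compares the closest results for strongly convex losses.

| Paper | Decentralized | SGD probabilities | Gap in squared distance | Gap in loss |
|---|---|---|---|---|
| Koloskova et al. (2020) | yes | all equal to $1$ | $0$ | $0$ |
| Zehtabi et al. (2025) | yes | $d_{\min}>1-\frac1{2\kappa^2}$ | order $(1-d_{\min})\delta^2/\mu^2$ at best | order $\kappa(1-d_{\min})\delta^2/\mu$ at best, via smoothness |
| Morishita (2026) | no | sufficiently small $\Delta$ | via strong convexity | $\tilde O(\Delta^2G^2/\mu)$ |
| **This paper** | yes | any range | $\Delta^2\delta^2/\mu^2$, exact | $4\kappa^\Delta\Delta^2\delta^2/\mu$, sharp exponent |

*Table 1: Bounds on the persistent gap. In Morishita (2026), $G$ measures gradient heterogeneity, and a relative weight error plays the role of $\Delta$.*

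**Sporadic SGDs.** Unequal participation is known to bias federated learning toward a reweighted objective (Wang et al., 2020; Cho et al., 2022). The closest loss bound we know is that of Morishita (2026), who treats small weight errors at a server and gives a two-client example of matching order. Our lower bound shows that, under Assumption 4.1, no $\kappa$-free bound holds for any fixed $\Delta>0$. Zehtabi et al. (2026) add gradient tracking and directed graphs to the sporadic model, with constant probabilities that must exceed a threshold. Other methods remove the bias by changing the update rule (Gu et al., 2021; Xiang et al., 2024).

**Consensus strategies.** When every client computes at every iteration, Koloskova et al. (2020) analyze decentralized SGD over random networks. Takezawa et al. (2026) and Versini et al. (2026) refine its dependence on the topology and its stationary bias. That setting has no persistent gap.

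**Techniques.** Our proofs use several known ideas.

- Coupling an average error with a consensus error follows Koloskova et al. (2020) and Zehtabi et al. (2025). Comparison with a mean flow is the ODE method (Kushner and Yin, 2003).
- The loss bound adapts the moving comparator of Zamani and Glineur (2023). Attia et al. (2025) obtain learning-rate-dependent exponents for the last iterate of ordinary SGD by a related argument.
- The hard instance is specified through a Gram matrix, as in performance estimation (Drori and Teboulle, 2014). It is smoothed using the Moreau–Yosida estimate (Brezis, 1973).
- The non-convex upper bound follows the biased-gradient argument of Ajalloeian and Stich (2020).

## 3 Decentralized Sporadic Federated Learning

### 3.1 The `DSpodFL` Update

There are $m$ clients with losses $F_i:\mathbb R^n\to\mathbb R$. The global loss is $F=\frac1m\sum_iF_i$, with infimum $F^\star$. Starting from deterministic initial models, the clients iterate

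$$\theta_i^{(k+1)}=\theta_i^{(k)}+\sum_{j\ne i}r_{ij}\hat v_{ij}^{(k)}\big(\theta_j^{(k)}-\theta_i^{(k)}\big)-\alpha v_i^{(k)}\big(\nabla F_i(\theta_i^{(k)})+\epsilon_i^{(k)}\big).\tag{1}$$

The matrix $[r_{ij}]$ is symmetric and doubly stochastic, and $\epsilon_i^{(k)}$ is gradient noise. The indicators $v_i^{(k)}\in\{0,1\}$ and $\hat v_{ij}^{(k)}=\hat v_{ji}^{(k)}\in\{0,1\}$ record which clients compute and which links are used.

### 3.2 Matrix Form of the Updates

Stacking the models, gradients and noises as rows gives

$$\Theta^{(k+1)}=P^{(k)}\Theta^{(k)}-\alpha V^{(k)}\big(\nabla^{(k)}+E^{(k)}\big),$$

where $P^{(k)}$ is doubly stochastic and $V^{(k)}=\operatorname{diag}(v_i^{(k)})$. We write $\operatorname{avg}$ for $\frac1m\sum_{i=1}^m$ and set $\bar\theta^{(k)}=\operatorname{avg}\theta_i^{(k)}$.

## 4 Convergence Analysis

### 4.1 Definitions and Assumptions

Let $\mathbb E_k$ denote expectation given the history before iteration $k$.

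**Assumption 4.1 (Convex losses).** Each $F_i$ is $\beta$-smooth and $\mu$-strongly convex, and $\|\nabla F_i(\theta^\star)\|\le\delta$ at the minimizer $\theta^\star$ of $F$.

**Assumption 4.2 (Non-convex losses).** Each $F_i$ is $\beta$-smooth, $F^\star>-\infty$, and $\|\nabla F_i(\theta)\|\le\delta+\zeta\|\nabla F(\theta)\|$ for all $\theta$.

**Assumption 4.3 (Random variables).**

(a) Given the history, the $v_i^{(k)}$ are uncorrelated across clients, and $d_i^{(k)}:=\mathbb E_kv_i^{(k)}$ lies in $[d_{\min},d_{\max}]\subset(0,1]$.

(b) Given the history and the indicators of iteration $k$, the $\epsilon_i^{(k)}$ have mean zero, are uncorrelated across clients, and have second moment at most $\sigma^2$.

**Assumption 4.4 (Mixing).** There is $\tilde\rho\in[0,1)$ such that $\mathbb E_k\|P^{(k)}X\|^2\le\tilde\rho\|X\|^2$, in Frobenius norm, for every $k$ and every $X$ with $\mathbf 1^TX=0$.

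These assumptions cover the setting used in the proofs of Zehtabi et al. (2025), where the probabilities are deterministic. Here a client may also choose its probability after looking at the current models.

**Definition 4.5 (Parameters and mean dynamics).** Set

$$\Delta=\frac{d_{\max}-d_{\min}}{d_{\max}+d_{\min}},\qquad T=\frac1{1-\tilde\rho},\qquad C_k=\operatorname{avg}\|\theta_i^{(k)}-\bar\theta^{(k)}\|^2 .$$

Under Assumption 4.1, also set $\kappa=\beta/\mu$ and $\hat\delta=(1+\kappa\Delta)\delta$. The *mean recursion* and the *mean flow* both start at $\theta^\star$ and satisfy

$$y^{(k+1)}=y^{(k)}-\alpha\operatorname{avg}d_i^{(k)}\nabla F_i(y^{(k)}),\qquad \dot x(t)=-\operatorname{avg}d_i(t)\nabla F_i(x(t)).\tag{2}$$

Here $d_i(t)\in[d_{\min},d_{\max}]$ is any piecewise continuous schedule whose average over $[k\alpha,(k+1)\alpha)$ equals $d_i^{(k)}$. If the probabilities are random, (2) is defined on each sample path. Finally, let

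$$U_k=\|\bar\theta^{(k)}-y^{(k)}\|^2,\qquad H_k=\operatorname{avg}d_i^{(k)}\|\nabla F_i(\theta_i^{(k)})-\nabla F_i(y^{(k)})\|^2 .$$

### 4.2 Average Model Error and Consensus Error

We first locate the mean dynamics, and then measure the average model against them.

**Lemma 4.6 (Mean dynamics).** (Proof in Appendix B.1.) Let Assumption 4.1 hold and let $\alpha\le1/\beta$. For all $k$ and $t$:

(a) $y^{(k)}$ and $x(t)$ lie within distance $\Delta\delta/\mu$ of $\theta^\star$, and $\|\nabla F_i(y^{(k)})\|\le\hat\delta$.

(b) $\|\dot x(t)\|\le2\kappa\Delta\delta$ and $\|y^{(k)}-x(k\alpha)\|\le2\alpha\kappa^2\Delta\delta$.

**Lemma 4.7 (Average model error).** (Proof in Appendix B.2.) Under Assumptions 4.1 and 4.3, with $\alpha\le1/\beta$,

$$\mathbb E_kU_{k+1}\le\Big(1-\frac{\alpha\mu d_{\min}}2\Big)U_k+3\alpha\beta C_k-\Big(\frac\alpha{2\beta}-3\alpha^2\Big)H_k+\frac{\alpha^2d_{\max}}m\big(\sigma^2+2(1-d_{\min})\hat\delta^2\big).$$

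**Lemma 4.8 (Consensus error).** (Proof in Appendix B.3.) Under Assumptions 4.3 and 4.4,

$$\mathbb E_kC_{k+1}\le\Big(1-\frac1{2T}\Big)C_k+3T\alpha^2\operatorname{avg}d_i^{(k)}\|\nabla F_i(\theta_i^{(k)})\|^2+\alpha^2d_{\max}\sigma^2 .$$

The coefficient of $U_k$ in Lemma 4.7 is below one for every $d_{\min}>0$. This is because the reference point $y^{(k)}$ carries the same participation bias as the algorithm.

### 4.3 Sufficient Condition for Convergence

Let $D_0=\operatorname{avg}\|\theta_i^{(0)}-\theta^\star\|^2$ and $\phi=1-\alpha\mu d_{\min}/2$. Define

$$\psi_\alpha=\frac{2d_{\max}}{d_{\min}}\left[\frac{\alpha\big(\sigma^2+2(1-d_{\min})\hat\delta^2\big)}{m\mu}+12\kappa\alpha^2T\big(6T\hat\delta^2+\sigma^2\big)\right],\qquad \mathcal E_k=\phi^kD_0+\psi_\alpha .$$

**Proposition 4.9 (Tracking).** (Proof in Appendix C.1.) Under Assumptions 4.1, 4.3 and 4.4, if $\alpha\le(1-\tilde\rho)/(24\beta)$, then $\mathbb EU_k\le\mathcal E_k$ for all $k$.

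Since $\psi_\alpha=O(\alpha)$, the persistent gap is determined by the mean flow. The next proposition is the central estimate.

**Proposition 4.10 (Loss along the mean flow).** (Proof in Appendix C.2.) Let Assumption 4.1 hold.

(a) For every schedule and every $t$, $\;F(x(t))-F^\star\le4\kappa^\Delta\Delta^2\delta^2/\mu$.

(b) If the schedule is constant in time, then $F(x(t))-F^\star\le\frac{d_{\max}}{d_{\min}}\Delta^2\delta^2/\mu$. For an arbitrary schedule, the same bound holds for the time average of $F(x(\cdot))-F^\star$ over $[0,t]$.

### 4.4 Main Theorem and Discussion for the Convex Case

**Theorem 4.11 (Strongly convex losses).** (Proof in Appendix C.3.) Let Assumptions 4.1, 4.3 and 4.4 hold, and let $0<\alpha\le(1-\tilde\rho)/(24\beta)$. For every $k\ge0$:

(a) The average model satisfies

$$\sqrt{\mathbb E\|\bar\theta^{(k)}-\theta^\star\|^2}\le\frac{\Delta\delta}\mu+\sqrt{\mathcal E_k}.$$

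(b) Its loss satisfies

$$\sqrt{\mathbb EF(\bar\theta^{(k)})-F^\star}\le2\kappa^{\Delta/2}\frac{\Delta\delta}{\sqrt\mu}+\sqrt{\frac\beta2}\Big(\sqrt{\mathcal E_k}+2\alpha\kappa^2\Delta\delta\Big).$$

(c) The consensus error satisfies

$$\mathbb EC_k\le\phi^kD_0+4\alpha^2T\big(6T(\hat\delta^2+\beta^2\psi_\alpha)+\sigma^2\big).$$

Letting $k\to\infty$ and then $\alpha\to0$, the persistent gaps are at most $\Delta^2\delta^2/\mu^2$ in squared distance and $4\kappa^\Delta\Delta^2\delta^2/\mu$ in loss.

**Comparison with the earlier theorem.** Zehtabi et al. (2025) need a nonnegative $2\times2$ matrix $\Phi$ to have spectral radius $\rho(\Phi)<1$. Its first diagonal entry is

$$\phi_{11}=1-\mu\alpha(1+\mu\alpha-\mu^2\alpha^2)+2\mu\alpha(1+\mu\alpha)\kappa^2(1-d_{\min}).$$

Since $\rho(\Phi)\ge\phi_{11}$, their argument requires $d_{\min}>1-1/(2\kappa^2)$, although their statement does not list this condition. The same inequality gives $1-\rho(\Phi)\le\mu\alpha(1+\mu\alpha)$. Hence the gap in their Eq. 9 is at least $2(1-d_{\min})\delta^2/\mu^2$, whereas $\Delta^2\le(1-d_{\min})^2$.

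In their regime, we have $\hat\delta\le2\delta$, $d_{\max}/d_{\min}\le2$ and $\kappa^\Delta\le2$. Part (b) then also saves a factor of order $\kappa$ over the conversion through smoothness. Part (c) lowers their $O(\alpha)$ consensus gap to $O(\alpha^2)$. Our learning-rate range contains theirs up to an absolute factor.

The network term in $\psi_\alpha$ is absent from the first entry of their Eq. 10, but some such term is necessary. Take $F_1=\theta^2/2+\theta$ and $F_2=\theta^2-\theta$, with $\sigma=0$, $r_{12}=1/2$ and all indicators equal to one. The limit of (1) satisfies $\theta_1+2\theta_2=0$ and is not $(0,0)$, so its average differs from $\theta^\star=0$.

**Effects of sporadicity.** Rare computation creates no persistent gap by itself, since equal probabilities give $\Delta=0$ however small they are. The loss gap is $O(\Delta^2\delta^2/\mu)$ whenever $\Delta\ln\kappa=O(1)$. For a fixed $\Delta>0$, Sec. 5 shows that the power $\kappa^\Delta$ is needed. By Proposition 4.10(b), it arises only from time variation, and it takes the form of recurring peaks in the loss.

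### 4.5 Analysis for the Non-Convex Case

**Theorem 4.12 (Non-convex losses).** (Proof in Appendix D.) Let Assumptions 4.2–4.4 hold, and let $0<\alpha\le(1-\tilde\rho)/(24\beta)$. Put $\Delta_\alpha=\Delta+12\alpha\beta T+\sqrt{8\alpha\beta(1-d_{\min})/m}$. If $\Delta_\alpha\zeta<1$, then

$$\sqrt{\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar\theta^{(k)})\|^2}\le\frac{\Delta_\alpha\delta+\eta_K}{1-\Delta_\alpha\zeta},$$

where

$$\eta_K=\sqrt{\frac{4(F(\bar\theta^{(0)})-F^\star)}{\alpha d_{\max}K}}+\sigma\sqrt{\frac{2\alpha\beta}m}+4\beta\sqrt{2T\Big(\alpha^2\sigma^2+\frac{C_0}K\Big)} .$$

**Discussion.** As $K\to\infty$ and then $\alpha\to0$, the bound tends to $\Delta\delta/(1-\Delta\zeta)$. The non-convex theorem of Zehtabi et al. (2025) needs $2\zeta^2(1-d_{\min})<1$, which implies $\Delta\zeta<1$. Its squared gap is at least $2(1-d_{\min})\delta^2$.

## 5 Worst-Case Instances

Throughout this section, fix $0<d_{\min}<d_{\max}\le1$ and $\delta>0$.

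**Theorem 5.1 (Sharpness in the convex case).** (Proof in Appendix E.2.) The following hold for any initialization and any network and noise satisfying Assumptions 4.3 and 4.4, with $\sigma$ and $\tilde\rho$ fixed as $\alpha\to0$.

(a) For every even $m$, there are losses satisfying Assumption 4.1 and constant probabilities such that

$$\lim_{\alpha\to0}\ \limsup_{k\to\infty}\mathbb E\|\bar\theta^{(k)}-\theta^\star\|^2=\frac{\Delta^2\delta^2}{\mu^2}.$$

(b) Let $0<\chi<\Delta$. For all sufficiently large $\kappa$, there are losses satisfying Assumption 4.1 with $m,n=O(\log\kappa)$, and for each $\alpha$ there are deterministic probabilities, such that

$$\liminf_{\alpha\to0}\ \limsup_{k\to\infty}\big(\mathbb EF(\bar\theta^{(k)})-F^\star\big)\ge\kappa^\chi\,\frac{\delta^2}\mu .$$

The threshold on $\kappa$ and the implied constants depend only on $d_{\min}$, $d_{\max}$ and $\chi$.

Part (b) rests on a path whose segments take geometrically decreasing times. Each segment is a descent path for the current weighting of the losses, yet the unweighted loss at the endpoint is exponentially large in the number of segments.

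**Lemma 5.2 (An ascending path).** (Proof in Appendix E.1.) Let $0<\chi<\Delta$. There are $\tau\in(0,1)$ and $M<\infty$, depending only on $d_{\min}$, $d_{\max}$ and $\chi$, with the following property. For every $J\ge1$ there are points $x_0,\dots,x_J\in\mathbb R^{J+1}$, functions $\varphi_i=|\langle z_i,\cdot\rangle|$, weights $d_{ij}\in[d_{\min},d_{\max}]$ and vectors $s_{ij}$, for $1\le i\le2J+2$ and $1\le j\le J$, such that:

(a) $s_{ij}\in\partial\varphi_i(x)$ for all $x\in[x_{j-1},x_j]$, and $x_j=x_{j-1}-\tau^j\sum_id_{ij}s_{ij}$.

(b) All points $x_l$ have norm at most $M$, and $\|s_{ij}\|^2\le M\tau^{-(1+\chi)j}$.

(c) Some $z_i$ satisfies $\langle z_i,x_J\rangle=\tau^{-\chi J}$ and $\|z_i\|^2\le M\tau^{-(1+\chi)J}$.

**Theorem 5.3 (Sharpness in the non-convex case).** (Proof in Appendix E.3.) If $\Delta\zeta<1$, let $0<G<\Delta\delta/(1-\Delta\zeta)$. Otherwise, let $G>0$ be arbitrary. There is an instance of Assumptions 4.2–4.4 on which $\mathbb E\|\nabla F(\bar\theta^{(k)})\|^2\ge G^2$ for all $k$ and all $\alpha\le1/\beta$.

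## 6 Conclusion and Limitations

We extended the last-iterate guarantee of `DSpodFL` to every range of SGD probabilities. We determined its persistent gap exactly in distance and in gradient norm, and found the exact power of the condition number in its loss gap.

The two bounds on the loss match in the exponent of $\kappa$, but not up to a constant factor. The hard instance uses non-quadratic losses and logarithmically many clients, so the exponents for quadratic losses and for fixed $m$ remain open. We treat constant learning rates, and we do not claim that the terms vanishing with $\alpha$ are optimal.

## Appendix A: Notation

We write $a=d_{\min}$, $b=d_{\max}$, $\bar d=\operatorname{avg}d_i$ and $\nabla_i=\nabla F_i(\theta_i)$. The iteration index is dropped when it is clear.

In the convex case we translate so that $\theta^\star=0$, and set

$$R=\frac{\Delta\delta}\mu,\qquad g_i=\nabla F_i(0),\qquad f_i(x)=F_i(x)-F_i(0)-\langle g_i,x\rangle\ge0 .$$

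Since $\operatorname{avg}g_i=0$, the function $f:=\operatorname{avg}f_i$ equals $F-F^\star$.

We use three standard facts about a $\beta$-smooth, $\mu$-strongly convex function $h$ (Nesterov, 2004, Sec. 2.1):

- $\langle\nabla h(x)-\nabla h(z),x-z\rangle$ is at least $\mu\|x-z\|^2$, and at least $\|\nabla h(x)-\nabla h(z)\|^2/\beta$.
- For $\alpha\le1/\beta$, the map $x\mapsto x-\alpha\nabla h(x)$ is $(1-\alpha\mu)$-Lipschitz.
- $\|\nabla h\|^2\le2\beta(h-\min h)$.

The last fact and the quadratic upper bound from smoothness give

$$\sqrt{f(x)}\le\sqrt{f(z)}+\sqrt{\beta/2}\,\|x-z\|.\tag{3}$$

Averaging (1) gives $\bar\theta^{(k+1)}=\bar\theta^{(k)}-\alpha\operatorname{avg}d_i\nabla_i-\alpha N$, where $N=\operatorname{avg}[(v_i-d_i)\nabla_i+v_i\epsilon_i]$. By Assumption 4.3,

$$\mathbb E_kN=0,\qquad\mathbb E_k\|N\|^2\le\frac{1-a}m\operatorname{avg}d_i\|\nabla_i\|^2+\frac{b\sigma^2}m.\tag{4}$$

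## Appendix B: Proofs of Intermediary Lemmas

### B.1 Proof of Lemma 4.6

Let $d_*=2ab/(a+b)$. Then $1-d_*/b=d_*/a-1=\Delta$, so $|d-d_*|\le\Delta d$ for all $d\in[a,b]$. Therefore

$$\|\operatorname{avg}d_ig_i\|=\|\operatorname{avg}(d_i-d_*)g_i\|\le\bar d\Delta\delta=\bar d\mu R.\tag{5}$$

**(a)** The function $\operatorname{avg}d_iF_i$ is $\bar d\mu$-strongly convex and $\bar d\beta$-smooth. Together with (5), this gives

$$\|y^{(k+1)}\|\le(1-\alpha\mu\bar d)\|y^{(k)}\|+\alpha\mu\bar dR,\qquad\frac12\frac d{dt}\|x\|^2\le\mu\bar d\,\|x\|\,(R-\|x\|).$$

Both trajectories start at $0$, so both stay in the ball of radius $R$. On this ball, $\|\nabla F_i\|\le\delta+\beta R=\hat\delta$.

**(b)** By (5), $\|\dot x\|\le\bar d(\beta R+\mu R)\le2\kappa\Delta\delta$. Hence $x((k+1)\alpha)$ differs from $x(k\alpha)-\alpha\operatorname{avg}d_i^{(k)}\nabla F_i(x(k\alpha))$ by at most

$$\int_{k\alpha}^{(k+1)\alpha}\bar d(t)\,\beta\,\|x(t)-x(k\alpha)\|\,dt\le\alpha\mu\bar d^{(k)}\cdot2\alpha\kappa^2\Delta\delta .$$

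The gradient step contracts by the factor $1-\alpha\mu\bar d^{(k)}$, so the claim follows by induction. ∎

### B.2 Proof of Lemma 4.7

Let $u=\bar\theta-y$, $e_i=\theta_i-\bar\theta$ and $h_i=\nabla_i-\nabla F_i(y)$. Lemma 4.6(a) gives

$$\operatorname{avg}d_i\|\nabla_i\|^2\le2H_k+2b\hat\delta^2.\tag{6}$$

The next value of $u$ is $u-\alpha\operatorname{avg}d_ih_i-\alpha N$. Using (4), (6) and $\|\operatorname{avg}d_ih_i\|^2\le H_k$, we obtain

$$\mathbb E_kU_{k+1}\le U_k-2\alpha\operatorname{avg}d_i\langle u,h_i\rangle+3\alpha^2H_k+\frac{\alpha^2b}m\big(\sigma^2+2(1-a)\hat\delta^2\big).$$

For the inner product, note that $\theta_i-y=u+e_i$. Thus

$$\begin{aligned}\langle u,h_i\rangle&=\langle u+e_i,h_i\rangle-\langle e_i,h_i\rangle\\&\ge\frac\mu2\|u+e_i\|^2+\frac{\|h_i\|^2}{2\beta}-\frac{\|h_i\|^2}{4\beta}-\beta\|e_i\|^2\\&\ge\frac\mu4\|u\|^2+\frac{\|h_i\|^2}{4\beta}-\frac{3\beta}2\|e_i\|^2,\end{aligned}$$

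where the last line uses $\|u+e_i\|^2\ge\frac12\|u\|^2-\|e_i\|^2$ and $\mu\le\beta$. Substituting and using $a\le d_i\le1$ proves the lemma. ∎

### B.3 Proof of Lemma 4.8

Let $\Pi=I-\frac1m\mathbf 1\mathbf 1^T$, which commutes with $P$. Then $\Pi\Theta^{(k+1)}=P\Pi\Theta-\alpha\Pi V\nabla-\alpha\Pi VE$.

The last term has mean zero given the history and the indicators. Its second moment is at most $\alpha^2mb\sigma^2$. Applying Young's inequality to the other two terms gives

$$\mathbb E_kC_{k+1}\le\Big(1+\frac1{2T}\Big)\Big(1-\frac1T\Big)C_k+(1+2T)\alpha^2\operatorname{avg}d_i\|\nabla_i\|^2+\alpha^2b\sigma^2 .$$

The claim follows since $T\ge1$. ∎

## Appendix C: Proofs of Main Results

### C.1 Proof of Proposition 4.9

Lemma 4.8 and (6) give

$$\mathbb E_kC_{k+1}\le\Big(1-\frac1{2T}\Big)C_k+6T\alpha^2H_k+\alpha^2b(6T\hat\delta^2+\sigma^2).\tag{7}$$

Let $w=12\alpha\beta T\le1/2$, and add $w$ times (7) to Lemma 4.7. In the resulting inequality:

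- The coefficient of $C_k$ is $w(1-\frac1{4T})\le w\phi$.
- The coefficient of $H_k$ is $-\frac\alpha{2\beta}\big(1-6\alpha\beta-144(\alpha\beta T)^2\big)\le0$.
- The constant term is $(1-\phi)\psi_\alpha$.

Thus $\mathbb E_k[U_{k+1}+wC_{k+1}]\le\phi(U_k+wC_k)+(1-\phi)\psi_\alpha$. Iterating and using $U_0+C_0=D_0$ completes the proof. ∎

### C.2 Proof of Proposition 4.10

**Step 1: A comparison inequality.** Let $e=(b-a)\delta/2$. Subtracting $(a+b)/2$ from each weight shows that $\|\operatorname{avg}d_ig_i\|\le e$. The $f_i$ are convex and nonnegative, so for every point $z$,

$$\langle x-z,\dot x\rangle\le\operatorname{avg}d_i\big(f_i(z)-f_i(x)\big)+e\|x-z\|\le bf(z)-af(x)+e\|x-z\|.\tag{8}$$

**Step 2: The potential.** Extend the flow to negative times by $x=0$ and $d_i=a$, which is consistent with (2). Fix a time $t_1$, and set

$$s_0=\frac1{(a+b)\mu},\qquad s_1=\frac1{(a+b)\beta},\qquad s=s_1+t_1-t .$$

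We work on the time interval during which $s$ decreases from $s_0$ to $s_1$. Let $z(t)$ equal $0$ at the start of this interval, and define

$$\dot z=\frac a{(a+b)s}(x-z),\qquad\Lambda=\frac12s^{\Delta-1}\|x-z\|^2+(a+b)s^\Delta f(z).$$

Differentiate the first term of $\Lambda$ in $t$. Since $(1-\Delta)/2=a/(a+b)$, the contributions of $s$ and $z$ cancel, leaving $s^{\Delta-1}\langle x-z,\dot x\rangle$.

Since $(a+b)\Delta=b-a$ and $f$ is convex, the derivative of the second term is

$$s^{\Delta-1}\big[-(b-a)f(z)+a\langle\nabla f(z),x-z\rangle\big]\le s^{\Delta-1}\big[af(x)-bf(z)\big].$$

By (8), all loss terms cancel in the sum, and

$$\dot\Lambda\le e\,s^{\Delta-1}\|x-z\|\le e\,s^{(\Delta-1)/2}\sqrt{2\Lambda}.$$

**Step 3: Integration.** Initially $\sqrt{2\Lambda}\le s_0^{(\Delta-1)/2}R$, by Lemma 4.6(a). We integrate the derivative of $\sqrt{2\Lambda+\varepsilon}$ and let $\varepsilon\downarrow0$. Since $2es_0=R$, this gives

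$$\sqrt{2\Lambda(t_1)}\le s_0^{(\Delta-1)/2}R+e\int_0^{s_0}s^{(\Delta-1)/2}\,ds\le2Rs_0^{(\Delta-1)/2}.$$

At time $t_1$, inequality (3) yields

$$f(x)\le2f(z)+\beta\|x-z\|^2=\frac{2\Lambda(t_1)}{(a+b)s_1^\Delta}\le4\mu R^2\Big(\frac{s_0}{s_1}\Big)^\Delta=4\kappa^\Delta\mu R^2 .$$

This proves (a).

**Step 4: Part (b).** With constant weights, the flow decreases $\operatorname{avg}d_iF_i$ from its value at $0$. Hence

$$af(x)\le\operatorname{avg}d_if_i(x)\le-\langle\operatorname{avg}d_ig_i,x\rangle\le eR\le b\mu R^2.$$

For general weights, (8) with $z=0$ gives $\frac12\frac d{dt}\|x\|^2\le-af(x)+b\mu R^2$. Integrating from $x(0)=0$ bounds the time average. ∎

### C.3 Proof of Theorem 4.11

**(a)** This follows from Minkowski's inequality, Lemma 4.6(a) and Proposition 4.9.

**(b)** On each sample path, take the piecewise constant schedule $d_i(t)=d_i^{(\lfloor t/\alpha\rfloor)}$. By (3) and Lemma 4.6(b),

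$$\sqrt{f(\bar\theta^{(k)})}\le\sqrt{f(x(k\alpha))}+\sqrt{\beta/2}\,\big(\sqrt{U_k}+2\alpha\kappa^2\Delta\delta\big).$$

Proposition 4.10(a) bounds the first term on every path. Taking $L^2$ norms and applying Proposition 4.9 gives the claim.

**(c)** We have $H_k\le\beta^2(U_k+C_k)$ and $6T\alpha^2\beta^2\le1/(96T)$. Therefore (7) and Proposition 4.9 imply

$$\mathbb EC_{k+1}\le\Big(1-\frac1{4T}\Big)\mathbb EC_k+\frac{\phi^kD_0}{96T}+\alpha^2\big(6T(\hat\delta^2+\beta^2\psi_\alpha)+\sigma^2\big).$$

Since $C_0\le D_0$ and $1-\frac1{4T}+\frac1{96T}\le\phi$, induction finishes the proof. ∎

## Appendix D: Proof of Theorem 4.12

Let $c=(a+b)/2$, $G_k=\|\nabla F(\bar\theta)\|$, $Q_k^2=\operatorname{avg}\|\nabla_i\|^2$ and $Y=c^{-1}\operatorname{avg}d_i\nabla_i$. All second moments are finite because the gradients are Lipschitz. From $|d_i-c|\le c\Delta$ and $b\le2c$, we get

$$\|Y-\nabla F(\bar\theta)\|\le\Delta(\delta+\zeta G_k)+2\beta\sqrt{C_k}.$$

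Apply smoothness to the update of $\bar\theta$. Use (4), the bound $\alpha\beta c\le1$, and the identity $2\langle\nabla F,Y\rangle=G_k^2+\|Y\|^2-\|Y-\nabla F\|^2$. The result is

$$\mathbb E_kF(\bar\theta^{(k+1)})\le F(\bar\theta^{(k)})-\frac{\alpha c}2\Big[G_k^2-\|Y-\nabla F(\bar\theta)\|^2-\frac{2\alpha\beta}m\big((1-a)Q_k^2+\sigma^2\big)\Big].$$

Let $\mathsf g$, $\mathsf q$ and $\mathsf c$ be the square roots of the averages over $k<K$ of $\mathbb EG_k^2$, $\mathbb EQ_k^2$ and $\mathbb EC_k$. Telescoping and Minkowski's inequality give

$$\mathsf g\le\Delta(\delta+\zeta\mathsf g)+2\beta\mathsf c+\sqrt{\frac{2\alpha\beta}m}\big(\sqrt{1-a}\,\mathsf q+\sigma\big)+\sqrt{\frac{4(F(\bar\theta^{(0)})-F^\star)}{\alpha bK}}.\tag{9}$$

Summing Lemma 4.8 gives $\mathsf c^2\le6\alpha^2T^2\mathsf q^2+2T(\alpha^2\sigma^2+C_0/K)$. Hence

$$\beta\mathsf c\le3\alpha\beta T\mathsf q+\iota,\qquad\text{where }\ \iota=\beta\sqrt{2T(\alpha^2\sigma^2+C_0/K)}.$$

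We also have $\mathsf q\le\delta+\zeta\mathsf g+\beta\mathsf c$ and $3\alpha\beta T\le1/8$, so $\mathsf q\le2(\delta+\zeta\mathsf g+\iota)$.

After we eliminate $\mathsf c$ from (9), the coefficient of $\mathsf q$ is $(\Delta_\alpha-\Delta)/2\le1$. Eliminating $\mathsf q$ then gives $\mathsf g\le\Delta_\alpha(\delta+\zeta\mathsf g)+\eta_K$, which rearranges to the claim. ∎

## Appendix E: Proofs for the Worst-Case Instances

In this appendix, $\lesssim$ and $\gtrsim$ hide constants that depend only on $a$, $b$ and $\chi$.

### E.1 Proof of Lemma 5.2

**Step 1: Parameters.** Choose $a<a'<b'<b$ with $\chi<(b'-a')/(b'+a')$. This inequality is equivalent to $4b'\chi/(1+\chi)<2(b'-a')$. We can therefore fix $\lambda\in(0,1)$ with

$$\frac{4b'\chi}{1+\chi}<(1+\lambda)(b'-a').$$

For $\tau\in(0,1)$, put

$$\gamma=\tau^{-\chi},\qquad\nu=\tau^{(1+\chi)/2},\qquad A=(b'-a')\Big(1-\frac\lambda\gamma\Big),\qquad B=b'\Big(1-\frac1\gamma\Big),$$

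so that $\nu^2=\tau/\gamma$. Fix $\tau$ close enough to $1$ that

$$A\,\frac{1+\lambda\nu}{1-\lambda\nu}>B\,\frac{1+\nu}{1-\nu},\qquad\frac B{1-\tau}\le b'-a'.\tag{10}$$

This is possible. As $\tau\uparrow1$, the two sides of the first inequality tend to $(1+\lambda)(b'-a')$ and $4b'\chi/(1+\chi)$, while $B/(1-\tau)$ tends to $b'\chi<b'-a'$.

**Step 2: The Gram matrix.** Consider the $J\times J$ Toeplitz matrix with entries $A(\lambda\nu)^{|j-l|}-B\nu^{|j-l|}$. Its symbol is $A\mathcal P_{\lambda\nu}-B\mathcal P_\nu$, where

$$\mathcal P_r(\omega)=\sum_{l\in\mathbb Z}r^{|l|}e^{\mathrm il\omega}=\frac{1+r}{1-r}\Big(1+\frac{4r}{(1-r)^2}\sin^2\frac\omega2\Big)^{-1}.$$

The map $r\mapsto r/(1-r)^2$ is increasing, so (10) makes the symbol strictly positive for every $\omega$. The eigenvalues of the matrix lie between the minimum and maximum of the symbol, and these do not depend on $J$.

Choose $q_1,\dots,q_J\in\mathbb R^{J+1}$ with this Gram matrix, and a unit vector $q_0$ orthogonal to them. Then $\|q_j\|\lesssim1$, and

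$$\|x\|^2\lesssim\sum_{j=1}^J\langle q_j,x\rangle^2\qquad\text{for }x\in\operatorname{span}(q_1,\dots,q_J).\tag{11}$$

Set $p_j=\nu^{-j}q_j$. For $1\le l\le j$,

$$\tau^l\langle p_j,p_l\rangle=\gamma^l(A\lambda^{j-l}-B).\tag{12}$$

**Step 3: The path.** Let $x'\in\operatorname{span}(q_1,\dots,q_J)$ satisfy $\langle p_j,x'\rangle=b'-(b'-a')\lambda^j$ for all $j$. Since $|\langle q_j,x'\rangle|\le\nu^j$, (11) gives $\|x'\|\lesssim1$. Define

$$x_0=q_0+x',\qquad x_l=x_{l-1}-\tau^lp_l .$$

These points form a basis of $\mathbb R^{J+1}$. Their norms are $\lesssim1$ because $\tau/\nu<1$. Induction on $l$, using (12) and the definitions of $A$ and $B$, gives

$$\langle p_j,x_l\rangle=\gamma^l\big(b'-(b'-a')\lambda^{j-l}\big)\in[a'\gamma^l,\,b'\gamma^l]\qquad(0\le l\le j).\tag{13}$$

For $l>j$, (12) with the indices exchanged gives

$$\langle p_j,x_l-x_{l-1}\rangle=\gamma^j\tau^{l-j}(B-A\lambda^{l-j}).\tag{14}$$

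We have $B/(1-\tau)\le b'-a'$ by (10), and $A/(1-\lambda\tau)\le b'-a'$ because $1/\gamma\ge\tau$. Summing (14), starting from $\langle p_j,x_j\rangle=a'\gamma^j$, therefore yields

$$|\langle p_j,x_l\rangle|\le b'\gamma^j\qquad(l>j).\tag{15}$$

**Step 4: The losses.** For $0\le r\le J$, define $w_r$ by $\langle w_r,x_l\rangle=\mathbf 1[l\ge r]$, and put $w_{J+1}=0$. Then $w_0=q_0$. For $r,l\ge1$,

$$\langle w_r,q_l\rangle=-(\nu/\tau)^r\,\mathbf 1[l=r],\qquad\langle w_r,q_0\rangle=-\langle w_r,x'\rangle .$$

Applying (11) to the projection of $w_r$ on the span gives $\|w_r\|\lesssim(\nu/\tau)^r=(\gamma\nu)^{-r}$.

Let $\varepsilon=\min\{a'-a,\,b-b'\}(1-1/\gamma)/b$. The $2J+2$ vectors $z_i$ of the lemma are

$$z'_r=\gamma^r(w_r-w_{r+1}),\qquad z''_r=\varepsilon\gamma^rw_r\qquad(0\le r\le J).$$

Both have norm $\lesssim\nu^{-r}$, and $\langle z'_r,x_l\rangle=\gamma^r\mathbf 1[l=r]$. In particular, $z'_J$ satisfies (c).

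**Step 5: The weights.** Fix $j$, and let $c_l=\big\langle p_j-b\sum_{r\le j}z''_r,\;x_l\big\rangle$. The subtracted term lies between $0$ and $\min\{a'-a,b-b'\}\gamma^{\min(j,l)}$, and it is constant for $l\ge j$. Since $0\le A,B\le b$, (13)–(15) give

$$a\gamma^l\le c_l\le b\gamma^l\quad(l\le j),$$

$$|c_l|\le b\gamma^j\quad\text{and}\quad|c_l-c_{l-1}|\le b\gamma^j\tau^{l-j}\quad(l>j).$$

Fix an integer $W\ge1$ with $\varepsilon\gamma^W\ge1$, and let $j'=j+W$. Testing against each basis vector $x_l$ verifies the identity

$$p_j=b\sum_{r\le j}z''_r+\sum_{r<j'}\frac{c_r}{\gamma^r}z'_r+\frac{c_{j'}}{\varepsilon\gamma^{j'}}z''_{j'}+\sum_{r>j'}\frac{c_r-c_{r-1}}{\varepsilon\gamma^r}z''_r,\tag{16}$$

where terms with index above $J$ are omitted. Every coefficient in (16) lies in $[-b,b]$. We assign the weights in two groups.

- The functionals given by $z'_{j-1}$, $z'_j$ and $z''_0,\dots,z''_j$ are nonnegative on $[x_{j-1},x_j]$, and their coefficients lie in $[a,b]$. For these, let $d_{ij}$ be the coefficient and let $s_{ij}=z_i$.
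- All other functionals vanish on this segment. For these, let $d_{ij}=b$, and let $s_{ij}$ be $z_i/b$ times its coefficient, which is zero if $z_i$ is absent from (16).

In both groups, $s_{ij}$ is a subgradient of $\varphi_i$ on the whole segment. Also $\sum_id_{ij}s_{ij}=p_j$. This proves (a).

Each term of (16) with index at most $j'$ has norm $\lesssim\nu^{-j}$, since $W$ is a constant. A term with index $r>j'$ has norm $\lesssim(\tau/\gamma)^{r-j}\nu^{-r}=\nu^{r-2j}\le\nu^{-j}$. This proves (b). ∎

### E.2 Proof of Theorem 5.1

**Part (a).** Give half of the clients the loss $\frac\mu2\theta^2-\delta\theta$ and probability $b$. Give the others the loss $\frac\mu2\theta^2+\delta\theta$ and probability $a$. Then $\theta^\star=0$ and $y^{(k)}\to\Delta\delta/\mu$. Proposition 4.9 completes the proof.

**Part (b).** We build an instance with $\mu=1$ and heterogeneity $\delta_0$, and rescale it at the end.

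**Step 1: Smoothing.** Take the objects of Lemma 5.2, with $J$ to be chosen, and write $p_j=\sum_id_{ij}s_{ij}$. Let $L=\kappa-1$, and let

$$\tilde\varphi_i(x)=\min_{x'}\Big\{\varphi_i(x')+\frac L2\|x-x'\|^2\Big\}$$

be the Moreau envelope of $\varphi_i$, which is a Huber loss. It is convex, nonnegative and $L$-smooth, and it vanishes at $0$. Moreover,

$$\tilde\varphi_i(x)\ge\langle z_i,x\rangle-\frac{\|z_i\|^2}{2L}.\tag{17}$$

Its gradient $h=\nabla\tilde\varphi_i(x)$ belongs to $\partial\varphi_i(x-h/L)$. By monotonicity of the subdifferential, every $s\in\partial\varphi_i(\xi)$ satisfies

$$\langle h-s,\,x-\xi\rangle\ge\frac{\langle h-s,h\rangle}L\ge-\frac{\|s\|^2}{4L}.\tag{18}$$

**Step 2: The clients.** We use $m=4J+4$ clients. The first $2J+2$ have losses $\frac12\|x\|^2+\tilde\varphi_i(x)$. For each of the $J+1$ coordinate vectors $\mathbf e_l$, two further clients have losses $\frac12\|x\|^2\pm\delta_0\langle\mathbf e_l,x\rangle$. Assumption 4.1 holds with parameters $(1,\kappa,\delta_0)$, $\theta^\star=0$ and $F^\star=0$.

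Give the first clients the probabilities $d_{ij}$ for some $j$. Give the $l$-th pair the probabilities $\frac{a+b}2\mp\frac{u_l}{2\delta_0}$, where $u$ is any vector with $\|u\|_\infty\le(b-a)\delta_0$. After time is rescaled by $m$, the mean flow is

$$\dot x=-S_jx-\sum_{i\le2J+2}d_{ij}\nabla\tilde\varphi_i(x)+u .$$

Here $S_j\in[a,m]$ is the sum of all probabilities, which does not depend on $u$.

**Step 3: The schedule.** The schedule is periodic. In each period, a reference point $\xi(t)$ goes through two phases.

- *Rest.* Keep $\xi=x_0$, and use $j=1$ and $u=S_1x_0+p_1$.
- *Ascent.* For $j=1,\dots,J$ in turn, move $\xi$ from $x_{j-1}$ to $x_j$ with velocity $-p_j$, which takes time $\tau^j$. Use $u=S_j\xi$.

By Lemma 5.2(b), $\|u\|\lesssim J$. Hence some $\delta_0\lesssim J$ makes all probabilities admissible. In both phases,

$$\frac d{dt}(x-\xi)=-S_j(x-\xi)-\sum_{i\le2J+2}d_{ij}\big(\nabla\tilde\varphi_i(x)-s_{ij}\big),$$

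and $s_{ij}\in\partial\varphi_i(\xi)$. By (18) and Lemma 5.2(b),

$$\frac d{dt}\|x-\xi\|^2\le-2a\|x-\xi\|^2+\frac{(J+1)M\tau^{-(1+\chi)j}}L .$$

The flow is uniformly bounded by Lemma 4.6(a). A sufficiently long rest phase of fixed duration therefore ends with $\|x-\xi\|^2\lesssim J/L$. At the end of each ascent,

$$\|x-x_J\|^2\lesssim\frac JL\sum_{j=0}^J\tau^{-\chi j}\lesssim\frac{J\tau^{-\chi J}}L .$$

For the index $i$ of Lemma 5.2(c), (17) now gives

$$\tilde\varphi_i(x)\ge\tau^{-\chi J}\Big(1-M'\sqrt{J\tau^{-J}/L}-M'\tau^{-J}/L\Big),$$

with a constant $M'\lesssim1$.

Fix a constant $M''$ so large that the bracket is at least $1/2$ whenever $M''J\tau^{-J}\le L$. Let $J$ be the largest integer satisfying this inequality. For large $\kappa$, we have $1\le J\lesssim\log\kappa$ and $\tau^{-J}\gtrsim\kappa/\log\kappa$. At the end of every period,

$$F(x)-F^\star\ge\frac{\tau^{-\chi J}}{2m}\gtrsim\frac{\kappa^\chi}{\log^4\kappa}\,\delta_0^2.\tag{19}$$

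**Step 4: Returning to the algorithm.** Replace each $F_i(x)$ by $\mu r^2F_i(x/r)$ with $r=\delta/(\mu\delta_0)$, and rescale time accordingly. The parameters become $(\mu,\beta,\delta)$, and $\delta_0^2$ in (19) becomes $\delta^2/\mu$.

Let $d_i^{(k)}$ be the average of the schedule over $[k\alpha,(k+1)\alpha)$. Let $t$ be the end of a period, and let $k=\lfloor t/\alpha\rfloor$. Lemma 4.6(b) gives $\|y^{(k)}-x(t)\|\le4\alpha\kappa^2\Delta\delta$. By (3) and Proposition 4.9,

$$\sqrt{\mathbb Ef(\bar\theta^{(k)})}\ge\sqrt{f(x(t))}-\sqrt{\beta/2}\,\big(\sqrt{\mathcal E_k}+4\alpha\kappa^2\Delta\delta\big).$$

Letting $t\to\infty$ and then $\alpha\to0$ gives a lower bound $\gtrsim\kappa^\chi\delta^2/(\mu\log^4\kappa)$. Applying this result with an exponent in $(\chi,\Delta)$ absorbs the constant and the logarithm for large $\kappa$. ∎

### E.3 Proof of Theorem 5.3

Choose a rational $\Delta'\in(0,\Delta)$ with $\Delta'\zeta<1$ and $\Delta'S>G$, where $S=\delta/(1-\Delta'\zeta)$. Choose $m$ and signs $s_i\in\{\pm1\}$ with $\operatorname{avg}s_i=\Delta'$.

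Let $h:\mathbb R\to[0,\infty)$ be the Huber function whose derivative is $\beta\theta$ clipped to $[-S,S]$, and put $F_i=s_ih$. Then $F=\Delta'h$. Assumption 4.2 holds because $(1-\Delta'\zeta)|h'|\le\delta$.

Use $\sigma=0$, $P^{(k)}=\frac1m\mathbf 1\mathbf 1^T$, a common initial model and independent indicators. Clients with $s_i=1$ have probability $a$, and the others have probability $b$. While all models are at least $S/\beta$,

$$\theta_i^{(k+1)}=\bar\theta^{(k)}-\alpha S\,s_iv_i^{(k)} .$$

Thus $(\bar\theta^{(k)}-\bar\theta^{(0)})/(\alpha S)$ follows a random walk that does not depend on $\alpha$. Its increments are bounded, independent and identically distributed, with mean $\frac{a+b}2(\Delta-\Delta')>0$. By the strong law of large numbers, its infimum is almost surely finite.

Choose the initial model sufficiently far to the right. Then, with probability at least $G^2/(\Delta'S)^2$, all models stay above $S/\beta$ forever, for every $\alpha\le1/\beta$. On this event, $|F'(\bar\theta^{(k)})|=\Delta'S$ for all $k$, which proves the claim. ∎
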